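# Kronecker Product Approximation of an Arbitrary Gaussian Covariance: Minimax Excess Risk of the Flip-Flop Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kronecker product covariance estimators when the true covariance need not be a Kronecker product. The data are $n$ i.i.d. zero-mean Gaussian $p\times f$ matrices, $p\ge f$, with an arbitrary positive definite covariance. The loss is twice the Kullback–Leibler divergence in excess of that of the best Kronecker product approximation. For $n\ge Cp$, we prove that the limit of the flip-flop (FF) algorithm has expected loss at most a constant times
$$\frac{p^2}{n}\cdot\frac{\log 2p}{\log(1+p/f)} ,$$
uniformly over all covariances. No estimator with Kronecker product output has a better worst-case rate. For $p=f$, dropping the model assumption therefore costs a factor of exact order $\log p$. For $p=f$ the sample size condition is also necessary up to a constant, since the minimax risk is infinite when $n\le (p-3)/2$. If the spectrum of the covariance lies in a known interval $[1/\kappa,1]$, a second algorithm attains the rate $p^2/n$ with high probability from $p/f$ samples on, both up to powers of $\log(\kappa pn)$. For a fixed number $k\ge3$ of factors of size $d$ and $n\ge C_kd$, the minimax risk is of order $d^{k+1}/n$, so the cost becomes polynomial.

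## I. Introduction

Covariances of matrix-valued data are often fitted by a Kronecker product $A\otimes B$, with $A$ of size $p\times p$ and $B$ of size $f\times f$. This is common in MIMO channel modeling, spatio-temporal statistics and genomics. The Gaussian maximum likelihood (ML) fit is computed by the flip-flop (FF) algorithm of Dutilleul [2] and Werner *et al.* [3]. Throughout we take $p\ge f$.

Tsiligkaridis, Hero and Zhou [1] analyzed FF in high dimensions. They assume that the covariance is exactly $A\otimes B$, that the factors have bounded spectra, and that $n\gtrsim p\log\max(p,n)$. Their bound on the squared Frobenius error has order $p^2\log\max(p,n)/n$, and $p^2$ improves to $p$ for their sparse estimator, KGlasso. Franks *et al.* [4] analyzed the ML estimator without the spectral assumption and reduced the sample size to $p/f$, up to logarithms. He and Cheng [5] sharpened the corresponding result for several factors. All of these results assume an exact Kronecker product.

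In applications the Kronecker form is an approximation. The ML estimator then targets the Kronecker product that is closest to the truth in Kullback–Leibler (KL) divergence, an object studied by Hoff *et al.* [6]. We ask whether the gain from the reduced parameter count survives.

Existing theory leaves this open. General results on misspecified likelihood [7], [8] replace the parameter count by an effective dimension that involves the inverse Hessian of the risk. Here that Hessian can be arbitrarily close to singular, even after whitening, so the strong convexity used in [4] is unavailable. Oracle inequalities for Kronecker expansions in Frobenius norm [9] do not control the likelihood.

The main contribution is the minimax excess risk, up to absolute constants, over all Gaussian distributions with zero mean and positive definite covariance. For $n\ge Cp$, and among estimators with Kronecker product output, it is
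$$\frac{p^2\Lambda}{n},\qquad \Lambda:=\frac{\log 2p}{\log(1+p/f)},\tag{1}$$
and FF attains it. Under the exact model the rate is $p^2/n$. For $p=f$, the logarithm in the bound of [1] and its requirement that $n$ grow linearly in $p$ can both be removed under the exact model. We show that both are necessary without it. To our knowledge, no bound of order (1) that is uniform in the covariance was known.

The upper bound rests on a new inequality for the effective dimension (Proposition 1). It is proved by running a random walk on positive semidefinite matrices and bounding the entropy that the walk can lose. The entropy accounting follows the idea of Nayak's bound for quantum random access codes [12], also used by Kerenidis and de Wolf [13]. We also use Wiesel's geodesic convexity [10] and Stein's identity [11]. The lower bound uses exterior multiplication, a standard source of examples in the study of matrix spaces [14].

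### A. Outline

Section II fixes notation and Section III defines the risk. Section IV gives the minimax rate and the sample size threshold. Section V treats small samples under a bound on the spectrum. Section VI treats three or more factors. All proofs are in the appendices.

## II. Notation

We identify $z\in\mathbb R^{pf}$ with a $p\times f$ matrix $Z$, so that $z^T(X\otimes Y)z=\operatorname{tr}(XZYZ^T)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $[A,B]=AB-BA$, $\rho=p/f$ and $\psi(x)=e^x-1-x$. Define
$$\mathcal K=\{X\otimes Y: X\succ0,\ Y\succ 0\},\qquad \mathcal H=\{H_1\otimes I+I\otimes H_2: H_1,H_2\text{ symmetric}\}.$$
An element $H\in\mathcal H$ acts by $H\cdot Z=H_1Z+ZH_2$. A *product vector* is a vector $u\otimes v$. Every element of $\mathcal K$ or $\mathcal H$ has an orthonormal eigenbasis of product vectors.

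These definitions extend to $k$ factors, and $D$ denotes the total dimension. The letters $c,C$ denote positive absolute constants that may change from line to line. They may depend on $k$ when there are $k$ factors.

A matrix $W\succeq0$ is *balanced* if $\operatorname{tr}(HW)=\operatorname{tr}W\operatorname{tr}H/D$ for all $H\in\mathcal H$. Equivalently, its partial trace onto each factor is a multiple of the identity. For such $W$, Jensen's inequality in an eigenbasis of $\Theta$ gives
$$\operatorname{tr}(\Theta W)\ge \operatorname{tr}W\,(\det\Theta)^{1/D},\qquad\Theta\in\mathcal K.\tag{2}$$

## III. Kronecker Approximation Framework

Let $z_1,\dots,z_n$ be i.i.d. $N(0,\Sigma)$, where $\Sigma\succ0$ is arbitrary, and let $\hat S=\frac1n\sum_tz_tz_t^T$. For a symmetric matrix $S$ and $\Theta\in\mathcal K$, define
$$J_S(\Theta)=\operatorname{tr}(\Theta S)-\log\det\Theta,\qquad \mathcal E_\Sigma(\Theta)=J_\Sigma(\Theta)-\min_{\mathcal K}J_\Sigma .$$
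The *excess risk* $\mathcal E_\Sigma(\Theta)$ is twice the amount by which $\mathrm{KL}(N(0,\Sigma)\,\|\,N(0,\Theta^{-1}))$ exceeds its minimum over $\mathcal K$. The FF algorithm minimizes $J_{\hat S}(X\otimes Y)$ alternately over $X$ and $Y$.

Fix $\Theta\in\mathcal K$ and write $\tilde S=\Theta^{1/2}S\Theta^{1/2}$. Every point of $\mathcal K$ has the form $\Theta^{1/2}e^H\Theta^{1/2}$ with $H\in\mathcal H$. If $H$ has eigenvalues $x_j$ and orthonormal product eigenvectors $y_j$, then
$$J_S(\Theta^{1/2}e^H\Theta^{1/2})-J_S(\Theta)=\operatorname{tr}\big(H(\tilde S-I)\big)+\sum_j (y_j^T\tilde Sy_j)\,\psi(x_j).\tag{3}$$
The following standard facts follow from this identity; see also [10], [6].

**Lemma 1.** *Let $S$ be symmetric, with $y^TSy>0$ for all nonzero product vectors $y$. Then $J_S$ has a unique minimizer $\Theta$ on $\mathcal K$. It depends smoothly on $S$ and is characterized by*
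$$\operatorname{tr}(H\tilde S)=\operatorname{tr}H\quad\text{for all }H\in\mathcal H.\tag{4}$$
*For two factors, the FF iterates $X\otimes Y$ converge to it from every positive definite start.*

*Proof:* See Appendix A.

We write $\Theta_*$ and $\hat\Theta$ for the minimizers of $J_\Sigma$ and $J_{\hat S}$. The minimax risk is
$$\mathcal R_n=\inf_{\check\Theta}\ \sup_{\Sigma\succ0}\ \mathbb E\,\mathcal E_\Sigma(\check\Theta),$$
where the infimum is over all estimators with values in $\mathcal K$.

## IV. High Dimensional Risk of FF

### A. Minimax rate

**Theorem 1.** *Let $p\ge f\ge1$ and $n\ge Cp$. For every $\Sigma\succ0$, the FF limit $\hat\Theta$ exists almost surely and*
$$\mathbb E\,\mathcal E_\Sigma(\hat\Theta)\le C\,\frac{p^2\Lambda}{n}.$$
*If $\Sigma\in\mathcal K$, the bound holds without the factor $\Lambda$.*

*Proof:* See Appendix D.

**Theorem 2.** *Let $n\ge p\ge f\ge 1$. Then $\mathcal R_n\ge c\,p^2\Lambda/n$. If the supremum is restricted to $\Sigma\in\mathcal K$, the minimax risk is at least $p^2/(8n)$.*

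*Proof:* See Appendix F.

For $n\ge Cp$, the price of misspecification is thus of order $\Lambda$. It is $\log p$ when $p$ and $f$ are comparable, and it is bounded when $f\le p^{1-\epsilon}$ for a fixed $\epsilon>0$.

**Remark 1.** Theorem 1 also shows that FF whitens new data. Write $\hat\Theta=X\otimes Y$ and put $R=X^{1/2}\,\mathbb E[ZYZ^T]\,X^{1/2}/f$, where the expectation is over a new observation $Z$. Minimizing $J_\Sigma$ over $X$ alone lowers it by $f(\operatorname{tr}R-\log\det R-p)$. This measure of the distance from $R$ to $I$ is therefore at most $\mathcal E_\Sigma(\hat\Theta)$.

### B. Minimal sample size

**Theorem 3.** *Let $p=ad$ and $f=bd$ for positive integers $a,b,d$. If $nab\le(d-3)/2$, then $\mathcal R_n=\infty$.*

*Proof:* See Appendix G.

For $p=f$, the minimax risk per coordinate, $\mathcal R_n/p^2$, is infinite at $n\le(p-3)/2$ and is $O(\log p/p)$ at $n=Cp$. The condition in Theorem 1 also has the right order for every fixed rational ratio $p/f$. We do not determine the threshold for other shapes.

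### C. Discussion

At the optimum, the Hessian of the risk is the quadratic form $\mathbb E\|H\cdot Z\|_F^2$, where $Z$ is a whitened observation. The random part of the score is $\langle Z,H\cdot Z\rangle$. The effective dimension is therefore controlled by
$$\Delta(Z)=\mathbb E\,\sup\big\{\langle Z,H\cdot Z\rangle^2:\ H\in\mathcal H,\ \mathbb E\|H\cdot Z'\|_F^2\le1\big\},$$
where $Z'$ is an independent copy of $Z$. The maximizing $H$ depends on $Z$, and it can be very large in directions of low curvature.

**Proposition 1.** *Let $Z$ be a random $p\times f$ matrix with $p\ge f$.*

1. *If $\|Z\|\le\sigma$ almost surely, then $\Delta(Z)\le128\,\sigma^2p\Lambda$.*
2. *If $Z$ is zero-mean Gaussian with $\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\le\sigma^2$, then $\Delta(Z)\le C\sigma^2p\Lambda$.*

*Proof:* See Appendix C.

Neither part assumes a lower bound on the curvature. The proof uses independent copies of $Z$ to move mass between $\mathbb R^p$ and $\mathbb R^f$. The Hessian bounds the Dirichlet form of the averaged walk, and the score is the disturbance caused by one step. A large $\Delta(Z)$ would force the final state to remember many steps. That state holds at most $\log 2p$ nats, which gives the bound.

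Sparsity of the target does not restore the KGlasso rate of [1] once the exact model is dropped.

**Proposition 2.** *Let $p=f$, and restrict $\Sigma$ to covariances for which $\Theta_*$ is a multiple of the identity. The minimax risk is still at least $p^2/(n+3)$.*

*Proof:* See Appendix E.

## V. Small Samples Under a Bound on the Spectrum

The covariances behind Theorem 3 are extremely ill-conditioned. This section shows that a polynomial bound on the condition number allows far fewer samples.

Suppose that $\kappa^{-1}I\preceq\Sigma\preceq I$ with $\kappa$ known. Put $L=\log(2\kappa pn)$ and $T=\lceil C_0L^2\rceil$, with $C_0$ a large absolute constant. Algorithm 1 keeps whitening matrices $A$ and $B$. To *apply* $H\in\mathcal H$ is to replace $(A,B)$ by $(e^{H_1/2}A,e^{H_2/2}B)$, where $H$ is written with $\operatorname{tr}H_1/p=\operatorname{tr}H_2/f$. Step (b) is a sample version of the constrained Newton step of Allen-Zhu *et al.* [15].

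**Algorithm 1.** Split the data into $2T$ batches of size $N=\lfloor n/2T\rfloor$. Set $A=I_p$ and $B=I_f$. Repeat the following $T$ times, using a new batch of matrices $\tilde Z=AZB^T$ in each step.

- **(a)** Let $\hat R_1$ and $\hat R_2$ be the batch averages of $\tilde Z\tilde Z^T/f$ and $\tilde Z^T\tilde Z/p$. Apply $H$ with $H_i=-(\hat R_i-I)/10$.
- **(b)** Let $\tilde S$ be the sample covariance of the batch. Apply a minimizer of $\operatorname{tr}(H(\tilde S-I))+4\operatorname{tr}(H^2\tilde S)$ subject to $\|H_1\|,\|H_2\|\le1/20$. This is a convex program.

Output $\Theta_T=A^TA\otimes B^TB$.

**Theorem 4.** *Let $\kappa^{-1}I\preceq\Sigma\preceq I$ and $n\ge C(p/f)L^6$. With probability at least $1-1/(pn)$,*
$$\mathcal E_\Sigma(\Theta_T)\le C\,\frac{p^2L^6}{n}.$$

*Proof:* See Appendix H.

We have not optimized the power of $L$.

## VI. Three or More Factors

**Theorem 5.** *Let $\mathcal K$ consist of products of $k\ge3$ factors of size $d\times d$. There are constants $C_k$ such that, for $n\ge C_kd$,*
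$$\frac{d^{k+1}}{8n}\le\mathcal R_n\le\sup_{\Sigma\succ0}\mathbb E\,\mathcal E_\Sigma(\hat\Theta)\le C_k\frac{d^{k+1}}{n}.$$

*Proof:* See Appendix I.

This model has $O(kd^2)$ parameters. For fixed $k\ge3$, misspecification thus inflates the parametric rate by a factor of order $d^{k-1}$, compared with $\log d$ for two factors.

## VII. Conclusion

For Gaussian data and $n\ge Cp$, FF is minimax rate optimal for Kronecker product approximation of an arbitrary covariance. Its risk exceeds the rate under the exact model by at most a logarithm, and for $p=f$ that logarithm is unavoidable. Among products of equal-sized factors, this robustness is special to two factors. The sample size threshold for general aspect ratios and the sharp dependence on $\kappa$ in Theorem 4 remain open.

## Appendix A: Proof of Lemma 1

Expanding $\Theta$ in product eigenvectors gives $\operatorname{tr}(\Theta S)\ge\epsilon\operatorname{tr}\Theta$ for some $\epsilon>0$. Hence $J_S$ has compact sublevel sets in $\mathcal K$.

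By (3), $J_S$ is strictly convex along each curve $s\mapsto\Theta^{1/2}e^{sH}\Theta^{1/2}$ with $H\neq0$. So the minimizer is the only stationary point, and stationarity is (4). The Hessian $\operatorname{tr}(H^2\tilde S)$ is positive definite, so the implicit function theorem gives smoothness.

An FF sweep is a continuous map on $\mathcal K$ that strictly lowers $J_S$ at every nonstationary point. Every limit point of the iterates is therefore the minimizer. ∎

## Appendix B: Lemma 2

Let $m_-$ and $m_+$ be the infimum and supremum of $y^T\hat Sy/y^T\Sigma y$ over nonzero product vectors $y$. Put $\eta=\max(m_+-1,1-m_-)$.

**Lemma 2.** *Consider $k$ factors whose dimensions sum to $s$, and let $n\ge Cs$. For every $\Sigma\succ0$ and $\epsilon>0$,*
$$\mathbb E\eta^2\le Cs/n,\qquad \mathbb P(\eta>1/4)\le2e^{-cn},\qquad \mathbb P(m_-\le\epsilon^2)\le C\epsilon^{10},\qquad \mathbb E(m_+^4+m_-^{-4})\le C.$$

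*Proof:* Let $U$ be the set of unit vectors of the form $\Sigma^{1/2}y$, and let $U'\supset U$ be the set of those of the form $\Sigma^{1/2}(y-y')$. Here $y,y'$ are product vectors. Let $G$ be the standard Gaussian matrix with rows $(\Sigma^{-1/2}z_t)^T$. Then $\sqrt{m_\pm}$ are the extreme values of $\|Gx\|/\sqrt n$ on $U$.

The half-spaces with normals in $U'$ are defined by a polynomial of degree $k$ in $2s$ parameters. Their VC dimension is therefore at most $Cs$ [16]. Two half-spaces through the origin differ in Gaussian measure by their angle divided by $\pi$. The covering bound for VC classes [17, Sec. 8.3] thus shows that $U$ and $U'$ have $\epsilon$-nets of size at most $(C/\epsilon)^{Cs}$.

By Dudley's integral, the Gaussian width of $U'$ is at most $C\sqrt s$. The matrix deviation inequality [17, Sec. 9.1] gives
$$\mathbb P\Big(\sup_{x\in U'}\big|\|Gx\|-\sqrt n\big|>C(\sqrt s+t)\Big)\le2e^{-t^2}.$$
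This proves the claims about $\eta$ and $m_+$.

Now let $\epsilon$ be below a small constant. Except with probability $2e^{-cn/\epsilon^2}$, we have $\|Gx\|\le\sqrt n/\epsilon$ on $U'$. On this event, $m_-\le\epsilon^2$ forces $\|Gx\|\le2\epsilon\sqrt n$ at some point of a fixed $\epsilon^2$-net of $U$. Each point satisfies this with probability at most $(4\epsilon)^n$. Hence, for $n\ge Cs$,
$$\mathbb P(m_-\le\epsilon^2)\le(C/\epsilon^2)^{Cs}(4\epsilon)^n+2e^{-cn/\epsilon^2}\le C\epsilon^{10}.$$
The bound on $\mathbb Em_-^{-4}$ follows. ∎

## Appendix C: Proof of Proposition 1

We change the sign of $H_2$, so that $H\cdot Z=H_1Z-ZH_2$, and we identify $H$ with $\operatorname{diag}(H_1,H_2)$. Put
$$Q(H)=\mathbb E\|H\cdot Z\|_F^2,\qquad \bar Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}.$$
Then $\|[H,\bar Z]\|_F^2=2\|H\cdot Z\|_F^2$. In an eigenbasis of $\bar Z$ with eigenvalues $\lambda_i$, every function $\varphi$ satisfies
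$$[H,\varphi(\bar Z)]_{ij}=(\varphi(\lambda_j)-\varphi(\lambda_i))H_{ij}.\tag{5}$$

### Part 1

By homogeneity, assume $\sigma=1/2$. On symmetric matrices $A=\operatorname{diag}(A_1,A_2)$, with blocks of sizes $p$ and $f$, define
$$\tau(A)=\frac{\operatorname{tr}A_1+\rho\operatorname{tr}A_2}{2p},\qquad \|A\|_\tau^2=\tau(A^2).$$
Note that $\tau(I)=1$.

*The walk.* Let $D_1=(I-ZZ^T)^{1/2}$ and $D_2=(I-Z^TZ)^{1/2}$. Define
$$\Psi_Z^+(A)=\operatorname{diag}(A_1+\rho ZA_2Z^T,\ D_2A_2D_2),$$
$$\Psi_Z^-(A)=\operatorname{diag}(D_1A_1D_1,\ A_2+\rho^{-1}Z^TA_1Z).$$
Both maps preserve $\tau$ and positive definiteness. Let $\Psi$ be the random map that draws $Z$ and then equals $\Psi_Z^+$ with probability $a=1/(1+\rho)$ and $\Psi_Z^-$ with probability $a\rho$. Its mean $P=\mathbb E\Psi$ satisfies
$$PA-A=a\,\mathbb E\operatorname{diag}\big(\rho(ZA_2Z^T+D_1A_1D_1-A_1),\ \ Z^TA_1Z+D_2A_2D_2-A_2\big).$$
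Thus $PI=I$, and $P$ is self-adjoint for the inner product $\tau(AB)$. Since $P$ preserves the semidefinite order, its eigenvalues lie in $[-1,1]$. Expanding gives
$$\tau\big(H(H-PH)\big)=\frac{a\rho}{2p}\,\mathbb E\Big(\|H\cdot Z\|_F^2+\tfrac12\big\|[H,(I-\bar Z^2)^{1/2}]\big\|_F^2\Big)\le\frac{Q(H)}{p}.\tag{6}$$
The inequality uses (5) and the fact that $\sqrt{1-x^2}$ is 1-Lipschitz on $[-\frac12,\frac12]$.

Put $v_Z=\Psi_Z^+(I)-I=\operatorname{diag}(\rho ZZ^T,-Z^TZ)$. Then
$$\tau(v_Z)=0,\qquad -I\preceq v_Z\preceq\rho I,\qquad \tau(Hv_Z)=\frac{\rho}{2p}\langle Z,H\cdot Z\rangle.\tag{7}$$

*Entropy.* Let $\Psi_1,\dots,\Psi_T$ be independent copies of $\Psi$, and let $F=\Psi_T\cdots\Psi_1(I)$. Write $\operatorname{Ent}(A)=\tau(A\log A)$. Since $F\succ0$ and $\tau(F)=1$, we have $F\preceq2pI$. Hence $\operatorname{Ent}(F)\le\log2p$.

Let $F_s=\mathbb E[F\mid\Psi_1,\dots,\Psi_s]$, so that $F_0=I$. The relative entropy $\mathrm D(A\|B)=\tau(A\log A-A\log B)$ is jointly convex [18]. Also, $F_{s-1}$ is independent of $\Psi_s$ and has mean $I$. Conditioning on $\Psi_s$ therefore gives
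$$\mathbb E\operatorname{Ent}(F_s)-\mathbb E\operatorname{Ent}(F_{s-1})=\mathbb E\,\mathrm D(F_s\|F_{s-1})\ge\mathbb E\operatorname{Ent}\big(\mathbb E[F\mid\Psi_s]\big).$$
Here $\mathbb E[F\mid\Psi_s]=P^{T-s}\Psi_s(I)$, and its entropy $\operatorname{Ent}$ is nonnegative. We keep only the steps of type $+$, sum over $s$, and let $T\to\infty$:
$$a\sum_{s\ge0}\mathbb E\operatorname{Ent}(I+P^sv_Z)\le\log2p .$$

Let $h(x)=(1+x)\log(1+x)-x$. The ratio $h(x)/x^2$ is decreasing, and $h(\rho)\ge\frac\rho2\log(1+\rho)$. The first two properties in (7) also hold for $P^sv_Z$. Therefore
$$\operatorname{Ent}(I+P^sv_Z)=\tau(h(P^sv_Z))\ge\frac{\log(1+\rho)}{2\rho}\|P^sv_Z\|_\tau^2 .$$
It follows that
$$\mathbb E\sum_{s\ge0}\|P^sv_Z\|_\tau^2\le4\rho^2\Lambda.\tag{8}$$

*Conclusion.* By (8), $v_Z$ almost surely has no component in the eigenspaces of $P$ for $\pm1$. We apply Cauchy–Schwarz in an eigenbasis of $P$, with weights $1-\lambda^2\le2(1-\lambda)$:
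$$\tau(Hv_Z)^2\le2\,\tau\big(H(H-PH)\big)\sum_{s\ge0}\|P^sv_Z\|_\tau^2 .$$
With (6)–(8), this gives
$$\Delta(Z)\le(2p/\rho)^2\cdot(2/p)\cdot4\rho^2\Lambda=32p\Lambda .$$

### Part 2

Write $\bar Z=\sum_ig_iE_i$ with $g_i$ i.i.d. standard normal and $E_i$ symmetric, so that $\|\sum_i E_i^2\|\le\sigma^2$. We first show that
$$\mathbb E\|\bar Z^2[H,\bar Z]\|_F^2\le15\,\sigma^4\,\mathbb E\|[H,\bar Z]\|_F^2.\tag{9}$$
Put $B_l=[H,E_l]$ and $\beta^2=\sum_l\|B_l\|_F^2$. For any matrices $M,M_i$,
$$\sum_i\|E_iM\|_F^2\le\sigma^2\|M\|_F^2,\qquad\Big\|\sum_iE_iM_i\Big\|_F^2\le\sigma^2\sum_i\|M_i\|_F^2 .$$
Decompose $\sum g_ig_jg_lE_iE_jB_l$ into its orthogonal Hermite components. The cubic component has squared $L^2$ norm at most $6\sum\|E_iE_jB_l\|_F^2\le6\sigma^4\beta^2$. The linear component is
$$\sum_lg_l\sum_i\big(E_i^2B_l+E_iE_lB_i+E_lE_iB_i\big).$$
Each of its three terms has $L^2$ norm at most $\sigma^2\beta$. This proves (9).

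Next we split $Z$ according to the size of its singular values. For $j\ge1$, let $\chi_j(x)=\cos\big(\frac\pi2(\log_2(|x|/\sigma)-j)\big)$ on $2^{j-1}\sigma\le|x|\le2^{j+1}\sigma$, and let it vanish elsewhere. Define $\chi_0\ge0$ by $\sum_{j\ge0}\chi_j^2=1$. The odd functions $\varphi_j(x)=x\chi_j(x)$ are 4-Lipschitz.

Define $Z_j$ by $\bar Z_j=\varphi_j(\bar Z)$. Then $\|Z_j\|\le2^{j+1}\sigma$. Since $\sum_j\bar Z_j^2=\bar Z^2$, we have
$$\langle Z,H\cdot Z\rangle=\sum_j\langle Z_j,H\cdot Z_j\rangle .$$
For $j\ge1$,
$$(\varphi_j(\lambda)-\varphi_j(\mu))^2\le16(\lambda-\mu)^2\,\frac{\lambda^4+\mu^4}{(2^{j-1}\sigma)^4}.$$
By (5) and (9), $\mathbb E\|H\cdot Z_j\|_F^2\le C16^{-j}Q(H)$. For $j=0$ this follows from (5) alone. Part 1 and Minkowski's inequality now give
$$\Delta(Z)^{1/2}\le C\sum_{j\ge0}4^{-j}\Delta(Z_j)^{1/2}\le C\sigma\sqrt{p\Lambda}\sum_{j\ge0}2^{-j}.\qquad∎$$

## Appendix D: Proof of Theorem 1

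By Lemma 2, $m_->0$ almost surely, so Lemma 1 applies to $\hat S$. By (4), $\operatorname{tr}(\hat\Theta\hat S)=pf$, and hence $\operatorname{tr}(\hat\Theta\Sigma)\le pf/m_-$. Since $J_{\hat S}(\hat\Theta)\le J_{\hat S}(\Theta_*)$ and $\mathbb EJ_{\hat S}(\Theta_*)=J_\Sigma(\Theta_*)$,
$$\mathbb E\,\mathcal E_\Sigma(\hat\Theta)\le\mathbb E\operatorname{tr}(\hat\Theta\Sigma)-pf.\tag{10}$$
Let $\tilde S=\hat\Theta^{1/2}\hat S\hat\Theta^{1/2}$ and $\tilde\Sigma=\hat\Theta^{1/2}\Sigma\hat\Theta^{1/2}$. Choose a basis $\{K_\alpha\}$ of $\mathcal H$ that is orthonormal for the inner product $\operatorname{tr}(HK\tilde S)$. Put
$$\Gamma=\sum_\alpha\operatorname{tr}(K_\alpha\tilde\Sigma K_\alpha\tilde S)\ge0 .$$

*A bound on $\Gamma$.* Fix the data, let $W=\tilde\Sigma+\tilde S$, and put $b=1+1/m_-$. For product vectors $y$ we have $y^TWy\le b\,y^T\tilde Sy$. Hence $\operatorname{tr}(H^2W)\le b\operatorname{tr}(H^2\tilde S)$ for all $H\in\mathcal H$.

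Let $z\sim N(0,W)$ be an auxiliary vector. The same comparison and (4) give $\mathbb EZZ^T\preceq bfI$ and $\mathbb EZ^TZ\preceq bpI$. Proposition 1 with $\sigma^2=bp$ yields
$$\Gamma\le\sum_\alpha\operatorname{tr}(K_\alpha WK_\alpha W)\le\mathbb E_z\sum_\alpha(z^TK_\alpha z)^2\le b\,\Delta(Z)\le Cb^2p^2\Lambda.\tag{11}$$
By Lemma 2, $\mathbb E\Gamma\le Cp^2\Lambda$.

*Stein's identity.* Differentiating the stationarity condition in (3) gives
$$\delta\hat\Theta=-\sum_\alpha\operatorname{tr}\big(K_\alpha\hat\Theta^{1/2}\,\delta\hat S\,\hat\Theta^{1/2}\big)\,\hat\Theta^{1/2}K_\alpha\hat\Theta^{1/2}.$$
Write $z_t=\Sigma^{1/2}g_t$ and $g=(g_t)_{t\le n}$. Consider the vector field $V(g)=(\Sigma^{1/2}\hat\Theta z_t)_{t\le n}$, which is smooth where $m_->0$. Moving $z_t$ in a direction $e$ gives $\delta\hat S=(ez_t^T+z_te^T)/n$. Summing over $t$ and over the columns $e$ of $\Sigma^{1/2}$, we obtain
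$$\langle g,V\rangle=npf,\qquad\operatorname{div}V=n\operatorname{tr}(\hat\Theta\Sigma)-2\Gamma .$$
The identity $\mathbb E\langle g,V\rangle=\mathbb E\operatorname{div}V$ then reads
$$\mathbb E\operatorname{tr}(\hat\Theta\Sigma)-pf=\frac2n\,\mathbb E\Gamma.\tag{12}$$

To justify it, apply Gaussian integration by parts to $\chi(\sqrt{m_-}/\epsilon)V$, where $\chi$ rises linearly from 0 to 1 on $[1,2]$. The function $\sqrt{m_-}$ is 1-Lipschitz in $g$, and $\|V\|\le pf\|g\|/m_-$. The term containing $\chi'$ is therefore at most
$$pf\,\epsilon^{-3}\,\mathbb E\big[\|g\|\,\mathbf 1\{m_-\le4\epsilon^2\}\big].$$
This tends to zero with $\epsilon$, by Cauchy–Schwarz and Lemma 2. The other terms converge by dominated convergence.

Equations (10)–(12) prove the main claim.

Finally, suppose $\Sigma\in\mathcal K$, so that $\tilde\Sigma=A\otimes B$. By (4),
$$\|A\|\operatorname{tr}B\le f/m_-,\qquad\|B\|\operatorname{tr}A\le p/m_-,\qquad\operatorname{tr}A\operatorname{tr}B\ge pf/m_+ .$$
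Thus $\Gamma\le\|\tilde\Sigma\|\dim\mathcal H\le2p^2m_+/m_-^2$, which has expectation at most $Cp^2$. ∎

## Appendix E: Lemma 3 and Proof of Proposition 2

In the lower bounds we may reveal extra variables to the estimator, since this can only reduce the Bayes risk.

**Lemma 3.** *Let the first factor have size $d$. Let $W\succeq0$ be a balanced matrix on the remaining factors, with dimension and trace both equal to $D'$. Over the covariances $\Sigma=K\otimes W+tI$ with $K\succ0$ and $t>0$, the minimax risk is at least*
$$\frac{D'\,d(d+1)}{2(n\operatorname{rank}W+d+2)}.$$
*If $W\succ0$, the same holds with $t=0$.*

*Proof:* Write an estimate as $X\otimes\Theta'$ with $\det\Theta'=1$. Use (2), and compare with the point $K^{-1}\otimes I$:
$$\mathcal E_\Sigma(X\otimes\Theta')\ge D'\big(\operatorname{tr}(XK)-\log\det(XK)-d-t\operatorname{tr}K^{-1}\big).$$
The data can be generated from $n\operatorname{rank}W$ i.i.d. $N(0,K)$ vectors and independent noise. Reveal these vectors.

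Give $K^{-1}$ the standard Wishart prior with $d+2$ degrees of freedom. The posterior is Wishart with $\nu=n\operatorname{rank}W+d+2$ degrees of freedom. The best $X$ is the inverse of the posterior mean of $K$. With this choice, the posterior mean of $\operatorname{tr}(XK)-\log\det(XK)-d$ is
$$\sum_{i=1}^d\mathbb E\log\frac{\chi^2_{\nu-i+1}}{\nu-d-1}\ \ge\ \sum_{i=1}^d\log\frac{\nu-i}{\nu-d-1}\ \ge\ \frac{d(d+1)}{2\nu}.$$
Here we used $\mathbb E\log\chi_j^2\ge\log(j-1)$. Now let $t\to0$. ∎

For Proposition 2, adjoin a first factor of size $d=1$, which does not change $\mathcal K$. Take $W=p\operatorname{vec}(I_p)\operatorname{vec}(I_p)^T$. Each $\Sigma=KW+tI$ is balanced, so $\Theta_*$ is a multiple of $I$ by (4). Lemma 3 gives the bound $p^2/(n+3)$. ∎

## Appendix F: Proof of Theorem 2

Lemma 3 with $d=p$ and $W=I_f$ gives the bound $p^2/(8n)$ over $\mathcal K$. Put
$$\ell=\Big\lfloor\frac{\log(p/2)}{\log(e(1+\rho))}\Big\rfloor .$$
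If $\ell\le1$, then $\Lambda\le7$ and we are done. We may thus assume $\ell\ge2$, in which case $\ell\ge\Lambda/8$.

*Construction.* Let $r=\ell-1+\lceil\rho\ell\rceil$. For $u\in\mathbb R^r$, let $E(u):\wedge^{\ell-1}\mathbb R^r\to\wedge^\ell\mathbb R^r$ be the map $x\mapsto u\wedge x$. It is a $p_0\times f_0$ matrix, where $p_0=\binom r\ell$ and $f_0=\binom r{\ell-1}$. The matrices $E_i=E(e_i)$ are mutually orthogonal and have equal Frobenius norms. They satisfy
$$\sum_iE_iE_i^T=\ell I,\qquad\sum_iE_i^TE_i=(r-\ell+1)I .$$
Our choices of $\ell$ and $r$ give
$$\binom r2\le p_0\le(e(1+\rho))^\ell\le\frac p2,\qquad\rho_0:=\frac{p_0}{f_0}\in\Big[\rho,\rho+\frac1\ell\Big].$$
In particular, $r^2\le2p\le2n$. Let $q=\lfloor p/(2p_0)\rfloor$, $p_1=qp_0$ and $f_1=qf_0$. Then $f/8\le f_1\le f/2$. Consider
$$Z=\begin{pmatrix}\sqrt{\frac{p}{r-\ell+1}}\;I_q\otimes E(u)&\sqrt\alpha\,G_1\\0&\sqrt\beta\,G_2\end{pmatrix},\qquad\alpha=\frac{f(1-\rho/\rho_0)}{f-f_1},\quad\beta=\frac f{f-f_1},$$
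where $G_1,G_2$ are independent standard Gaussian matrices, independent of $u$.

For $u\sim N(0,I)$, direct computation gives $\mathbb EZZ^T=fI$ and $\mathbb EZ^TZ=pI$. The upper left block has total variance $\mu=pf_1$. The upper right block has total variance $\mu(\rho_0/\rho-1)\le\mu/\ell$. The contribution of $u$ to $z$ is $Vu$, for a matrix $V$ with $V^TV=(\mu/r)I$.

Let $\epsilon^2=1/(60n)$. Let $B$ be a symmetric $r\times r$ matrix with zero diagonal and entries in $[-1,1]$. Then $\|\epsilon B\|\le\epsilon r\le1/2$. Take $u\sim N(0,I+\epsilon B)$, and define
$$\Sigma_B=(1-t)\operatorname{Cov}(z)+tI$$
for a small $t>0$. This matrix is affine in $B$ and has trace $pf$, and $\Sigma_0$ is balanced.

*A lower bound on $J$.* Let $\Theta\in\mathcal K$ have orthonormal product eigenvectors $y_j$ and eigenvalues $e^{x_j}$. Put $w_j=y_j^T\Sigma_0y_j$ and $w_j'=y_j^T\Sigma_By_j\ge w_j/2$. Since $\Sigma_0$ is balanced, $\log\det\Theta=\sum_j w_jx_j$. Minimizing each term over $x_j$ gives
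$$J_{\Sigma_B}(\Theta)=\sum_j(w_j'e^{x_j}-w_jx_j)\ge\sum_jw_j\Big(1+\log\frac{w_j'}{w_j}\Big)\ge pf-\sum_j\frac{(w_j'-w_j)^2}{w_j}.$$
With $v_j=V^Ty_j$, we have $w_j\ge(1-t)\|v_j\|^2$ and $w_j'-w_j=(1-t)\epsilon\, v_j^TBv_j$. The $j$th term of the last sum is therefore at most $\epsilon^2\|Bv_j\|^2$. Hence
$$\min_{\mathcal K}J_{\Sigma_B}\ge pf-\mu\epsilon^2\|B\|_F^2/r.\tag{13}$$

*An upper bound on $J$.* Now let the off-diagonal entries of $B$ be $\pm1$, so that $\|B\|_F^2/r=r-1$. Put $\theta=\epsilon/7$ and $M=e^{-\theta B}$. Take $\Theta=X\otimes Y$, where
$$X=\operatorname{diag}(I_q\otimes\wedge^\ell M,\ I),\qquad Y=\operatorname{diag}(I_q\otimes\wedge^{\ell-1}M^{-1},\ I).$$
Then $\det\Theta=1$. Whitening by $\Theta$ turns $E(u)$ into $E(M^{1/2}u)$. We compute $\operatorname{tr}(\Theta\Sigma_B)$ at $t=0$, using $e^{-x}\le1-x+x^2$ for $|x|\le1$.

- The upper left block contributes
$$\frac\mu r\operatorname{tr}\big(M(I+\epsilon B)\big)\le\mu+\mu(r-1)\big(\tfrac32\theta^2-\theta\epsilon\big).$$
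- The contribution of the upper right block is multiplied by the mean eigenvalue of $\wedge^\ell M$. By Maclaurin's inequality, this factor is at most $(\operatorname{tr}M/r)^\ell\le1+2\ell\theta^2(r-1)$.
- The contribution of the lower right block is unchanged.

The total is at most $pf-\mu\epsilon^2(r-1)/14$. For $t$ small enough, all sign matrices $B$ therefore satisfy
$$\min_{\mathcal K}J_{\Sigma_B}\le pf-\mu\epsilon^2(r-1)/15.\tag{14}$$

*Bayes risk.* Draw the signs $B_{ij}$, $i<j$, independently and uniformly, and let $\bar B=\mathbb E[B\mid\text{data}]$. The mutual information between $B$ and the data is at most
$$n\,\mathbb E\,\mathrm{KL}\big(N(0,I+\epsilon B)\,\|\,N(0,I)\big)\le n\epsilon^2r(r-1)/2 .$$
By independence of the signs and Pinsker's inequality, it is at least $\frac12\sum_{i<j}\mathbb E\bar B_{ij}^2$. Hence $\mathbb E\|\bar B\|_F^2/r\le(r-1)/30$.

Since $J_{\Sigma_B}$ is affine in $B$, every estimator satisfies $\mathbb EJ_{\Sigma_B}(\check\Theta)=\mathbb EJ_{\Sigma_{\bar B}}(\check\Theta)$. Apply (13) to $\bar B$ and (14) to $B$:
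$$\mathbb E\,\mathcal E_{\Sigma_B}(\check\Theta)\ge\frac{\mu\epsilon^2(r-1)}{30}\ge c\,\frac{p^2\ell}{n}.$$
The last step uses $\mu\ge pf/8$ and $r-1\ge\rho\ell$. ∎

## Appendix G: Proof of Theorem 3

Let $q=d-1$. Let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor q/2\rfloor$ on $\mathbb R^q$, and put $\Pi^\perp=I-\Pi$. Given $\Pi$, let $Z$ be an $a\times b$ array of independent $d\times d$ blocks
$$\begin{pmatrix}gI_q&u\\v^T&0\end{pmatrix},\qquad g\sim N(0,1),\quad u\sim N(0,\Pi),\quad v\sim N(0,\Pi^\perp),$$
with $g,u,v$ independent. Put $\Sigma=\operatorname{Cov}(z\mid\Pi)+tI$, where $0<t<1$.

Consider
$$X=I_a\otimes\operatorname{diag}(t\Pi+\Pi^\perp,\,1),\qquad Y=I_b\otimes\operatorname{diag}(t^{-1}\Pi+\Pi^\perp,\,t^{-1}).$$
Then $\operatorname{tr}((X\otimes Y)\Sigma)\le2abq+pf$ and $\log\det(X\otimes Y)=abd\log(1/t)$. Hence
$$\min_{\mathcal K}J_\Sigma\le3pf-abd\log(1/t).\tag{15}$$

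Reveal all $N=nab\le\lfloor q/2\rfloor-1$ triples $(g,u,v)$, together with the added noise. Let $U$ be the orthogonal complement of the span of all observed $u$ and $v$. By rotation invariance, the posterior mean of $\Pi$ is 1 on the span of the $u$'s and 0 on the span of the $v$'s. On $U$ it is the scalar
$$\frac{\lfloor q/2\rfloor-N}{q-2N}\in\Big[\frac13,\frac12\Big].$$
Choose a unit vector $w\in U$. The posterior means of $\Pi$ and $\Pi^\perp$ both dominate $ww^T/3$. By Cauchy–Schwarz, the posterior mean of the covariance of each block dominates $\frac19\operatorname{vec}(M)\operatorname{vec}(M)^T$, where
$$M=\begin{pmatrix}I_q&w\\w^T&0\end{pmatrix},\qquad|\det M|=1 .$$
So the posterior mean $\bar\Sigma$ dominates the covariance of $\frac13G\otimes M$, where $G$ is a standard Gaussian $a\times b$ matrix.

For any $\Theta=X\otimes Y$, we can absorb $I_a\otimes M$ into $X$ without changing $\det\Theta$. The covariance of $G\otimes I_d$ is balanced and has trace $abd$. By (2),
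$$J_{\bar\Sigma}(\Theta)\ge\min_{s>0}\Big(\frac{abd}9s-pf\log s\Big)=pf(1-\log9d).$$
With (15), the Bayes risk is at least $abd\log(1/t)-pf(2+\log9d)$. Let $t\to0$. ∎

## Appendix H: Proof of Theorem 4

At any stage, put $X=A^TA$, $Y=B^TB$ and $\Theta=X\otimes Y$, and write $\mathcal E=\mathcal E_\Sigma(\Theta)$. Let $\tilde\Sigma,R_1,R_2$ be the population versions of $\tilde S,\hat R_1,\hat R_2$. Write
$$Q(H)=\operatorname{tr}(H^2\tilde\Sigma),\qquad\hat Q(H)=\operatorname{tr}(H^2\tilde S),\qquad\delta=Cp^2L^3/N .$$
The sample size assumption makes $\delta L/(pf)$ as small as we wish. We show by induction that, at all stages,
$$R_1,R_2\preceq6I,\qquad\mathcal E\le2pfL,\qquad\|X^{\pm1}\|,\|Y^{\pm1}\|\le e^{CL}.\tag{16}$$
This holds at the start, because $J_\Sigma(I)\le pf$ and $\min J_\Sigma\ge pf-pf\log\kappa$.

*Concentration.* Condition on the earlier batches. With probability at least $1-Ce^{-10L}$, the new batch satisfies:

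- **(i)** $\|\hat R_i-R_i\|\le\gamma:=\sqrt{\delta/(pf)}$, and $\|Z\|_F^2\le CpfL$ for every observation;
- **(ii)** $Q(H)\le2\hat Q(H)+\delta$ and $\hat Q(H)\le2Q(H)+\delta$ for all $H$ that are feasible in step (b);
- **(iii)** $|\operatorname{tr}(H(\tilde S-\tilde\Sigma))|\le\sqrt{\delta Q(H)}$ for all $H\in\mathcal H$.

Indeed, the bound on $\|Z\|_F$ follows from $\Sigma\preceq I$. The tail bound for Gaussian matrix series [19] gives $\mathbb P(\|\tilde Z\|\ge s)\le2pe^{-s^2/(12p)}$. We may thus truncate at $\|\tilde Z\|^2\le CpL$, which changes the relevant means by at most $e^{-10L}$.

After truncation, the summands of $\hat R_i$ have norm at most $C\rho L$. The same holds for the summands of the form $\hat Q$, relative to the squared norm $f\|H_1\|_F^2+p\|H_2\|_F^2$. That squared norm is at most $pf$ on the feasible set. Add $\lambda I$ to each summand, with $\lambda\le1$, and normalize by the mean. The matrix Chernoff bound [19] gives relative error at most $\epsilon$, except with probability $Cp^2\exp(-c\epsilon^2\lambda N/(\rho L))$. The choice $\lambda=1$, $\epsilon=\gamma/8$ gives (i). The choice $\lambda=\delta/(2pf)$, $\epsilon=1/2$ gives (ii).

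For (iii), the supremum of $\operatorname{tr}(H(\tilde S-\tilde\Sigma))^2/Q(H)$ is a nonnegative polynomial of degree 4 in Gaussian variables. By Proposition 1, its mean is at most $\Delta(\tilde Z)/N\le Cp^2L/N$. By hypercontractivity [20, Ch. 6], it exceeds $CL^2$ times its mean with probability at most $e^{-10L}$.

A union bound over the $2T\le n$ batches leaves a failure probability of at most $1/(pn)$.

*Step (a).* Here $H_i\preceq I/10$. The new $R_1$ is therefore at most
$$e^{1/10}\,e^{H_1/2}(\hat R_1+\gamma I)e^{H_1/2}\preceq e^{1/5}(10/e+\gamma)I\preceq5I,$$
and likewise for $R_2$. Put $g^2=f\|\hat R_1-I\|_F^2+p\|\hat R_2-I\|_F^2$. Then $Q(H)\le12g^2/100$. Also, $\psi(x)\le0.54x^2$ for $x\le1/5$. By (3) and (i), the risk changes by at most
$$-\frac{g^2}{10}+\frac{g\sqrt{2\delta}}{10}+0.065g^2\le\delta .$$

*Step (b).* This step leaves $R_i\preceq5e^{1/10}I\preceq6I$. Put $l(H)=\operatorname{tr}(H(\tilde\Sigma-I))$. By (3), a feasible $H$ changes the risk by an amount between $l(H)+Q(H)/3$ and $l(H)+Q(H)$. Let $\hat H$ be the chosen minimizer. By (ii) and (iii), every feasible $H$ satisfies
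$$l(\hat H)+Q(\hat H)\le\operatorname{tr}(\hat H(\tilde S-I))+4\hat Q(\hat H)+3\delta\le l(H)+9Q(H)+8\delta .$$

By (4), each factor of $\Theta_*$ has condition number at most $\kappa$, and $pf\le\operatorname{tr}\Theta_*\le\kappa pf$. With (16), the element $H_*$ that moves $\Theta$ to $\Theta_*$ has norm at most $CL$. Thus $H^\circ=cH_*/L$ is feasible. Convexity of (3) along $H_*$ gives
$$l(H^\circ)+Q(H^\circ)/3\le-c\,\mathcal E/L .$$
Take $H=H^\circ/27$. A full round then gives
$$\mathcal E_{\rm new}\le(1-c/L)\,\mathcal E+9\delta.\tag{17}$$
In particular, $\mathcal E\le2pfL$ persists.

*The spectral bounds in (16).* The updates preserve $(\det X)^{1/p}=(\det Y)^{1/f}$. This common value is at least $e^{-3L/2}$, because $-\log\det\Theta\le J_\Sigma(\Theta)\le3pfL$. Moreover, $\operatorname{tr}X\operatorname{tr}Y\le\kappa\operatorname{tr}(\Theta\Sigma)\le6\kappa pf$. Hence $\|X\|,\|Y\|\le e^{CL}$.

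In step (a) we have $\hat R_1\preceq7I$, so $e^{-H_1}\preceq e^{-1/10}(I+\hat R_1)$. The matrix $A^{-1}\hat R_1A^{-T}$ is the batch average of $ZYZ^T/f$, which has norm at most $e^{CL}$. Step (b) multiplies $\|X^{-1}\|$ by at most $e^{1/20}$. A round therefore maps $\|X^{-1}\|$ to at most $e^{-1/20}(\|X^{-1}\|+e^{CL})$. So $\|X^{-1}\|$ stays below $20e^{CL}$, and the same holds for $Y$. This closes the induction.

Iterating (17) gives
$$\mathcal E_\Sigma(\Theta_T)\le pfL\,e^{-cT/L}+CL\delta\le Cp^2L^6/n.\qquad∎$$

## Appendix I: Proof of Theorem 5

For the lower bound, let $\omega=d^{(k-2)/2}\sum_{j=1}^de_j^{\otimes(k-1)}$. Since $k-1\ge2$, the rank one matrix $W=\omega\omega^T$ is balanced. Its trace is $d^{k-1}$. Lemma 3 gives $\mathcal R_n\ge d^{k+1}/(8n)$ for $n\ge d$.

For the upper bound, whiten so that $\Theta_*=I$. Let $\hat\Theta$ have orthonormal product eigenvectors $y_j$ and eigenvalues $e^{x_j}$. Put $w_j=y_j^T\Sigma y_j$ and $\hat w_j=y_j^T\hat Sy_j$. By (3) and (4),
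$$\sum_jw_j=D,\qquad\mathcal E:=\mathcal E_\Sigma(\hat\Theta)=\sum_jw_j\psi(x_j).$$
We use $J_{\hat S}(\hat\Theta)\le J_{\hat S}(I)$ and the elementary bound $|x|\le\sqrt{2\psi(x)}+\psi(x)$:
$$m_-\mathcal E\le\sum_j\hat w_j\psi(x_j)\le\sum_j(w_j-\hat w_j)x_j\le\eta\big(\sqrt{2D\mathcal E}+\mathcal E\big).$$
If $\eta\le1/4$, this gives $\mathcal E\le8D\eta^2$.

In all cases, $\operatorname{tr}(\hat\Theta\Sigma)\le D/m_-$ and $-\log\det\hat\Theta\le J_{\hat S}(I)\le m_+D$. So $\mathcal E\le D(m_-^{-1}+m_+)$. Lemma 2 and Cauchy–Schwarz now give
$$\mathbb E\,\mathcal E\le C_kD\,(d/n+e^{-c_kn})\le C_kd^{k+1}/n.\qquad∎$$
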